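# A LYAPUNOV INEQUALITY WHOSE DATA-EFFICIENCY EXPONENT IS LINEAR IN THE DIMENSION, UNLESS P = NP

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

**1.1** In Renegar's theory of computing with approximate data [19], an algorithm must run in polynomial time and must answer once it has about $E$ times as many bits of the data as are indispensable. He gives algorithms for linear programming in which the exponent $E$ is a constant. For deciding the consistency of $Ax\le b,\ x\ge0$, he attains $E=1$.

A note in [19, §1.2] raises the possibility that, for a wider class of problems, $E$ will have to be allowed to grow polynomially with the dimensions. We prove that this is so unless P = NP. The example is the Lyapunov inequality for mean-square stability of two $n\times n$ matrices, a convex feasibility problem which Gaussian elimination decides when the data are exact. The exponent $n$ is attainable for it, and the exponent $n/2-n^\epsilon$ is not.

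Under the same hypothesis we determine the best exponent exactly for a $k$-step version of the problem, in which the number of matrices is unrestricted. For each fixed $k\ge2$ it is $k/2$.

**1.2** We first recall the model. A decision problem assigns the answer Yes or No to each real data vector $d$. Let $s(d)$ be the $\ell_\infty$-distance from $d$ to the set of instances with the other answer. The condition measure of $d\neq0$ is
$$C(d):=\|d\|_\infty/s(d).$$
In our problems the origin is a limit of instances of both kinds, so $C(d)\ge1$.

An algorithm never sees $d$. It has the following form.

Input: Rational $\bar d$ and $\bar\delta$ with $\|d-\bar d\|_\infty<\bar\delta$.

Output: "Yes", "No" or "Deferred".

Throughout, an *algorithm* is deterministic and runs in time polynomial in the bit-length of $(\bar d,\bar\delta)$. It must also be correct: a reply of Yes or No must be true of every instance at distance less than $\bar\delta$ from $\bar d$.

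Let $m,n$ be the dimensions of the instance. We say that an algorithm *has exponent* $E=E(m,n)$ if, for some polynomial $\phi$, it does not defer when
$$\frac{\bar\delta}{\|d\|_\infty}\le\frac1{2^{\phi(m,n)}\,C(d)^E}.\tag{1.1}$$
Thus $E\log_2C(d)+\phi(m,n)$ bits suffice. Renegar calls an algorithm *fully efficient* if $E$ is constant and $2^{\phi}$ can be replaced by a polynomial. The more generous factor in (1.1) makes our lower bounds stronger. It also makes the exponent independent of which of the usual norms is used.

**1.3** Let $A=(A_1,\dots,A_m)$ be a tuple of real $n\times n$ matrices. For a word $w$ in the letters $1,\dots,m$, let $A_w$ be the corresponding product. With $\|\cdot\|_F$ the Frobenius norm, define
$$\rho_k(A):=\Big(\sum_{|w|=k}\|A_w\|_F^2\Big)^{1/2k},\qquad \rho(A):=\lim_{k\to\infty}\rho_k(A).$$
The limit exists by submultiplicativity. Up to the factor $\sqrt m$, it is the root-mean-square growth rate of a random product of the $A_i$.

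The *stability problem* has data $d=(A,r)\in\mathbb R^{mn^2+1}$ and asks whether $\rho(A)<|r|$. If so, we call $d$ *stable*. Equivalently, it asks whether the system
$$\sum_iA_i^TXA_i\prec r^2X,\qquad X\succ0\tag{1.2}$$
is consistent, where $\prec$ is the positive definite order. Data errors affect $r$ and all entries of the $A_i$.

**Theorem 1.1.**

*(a) The stability problem has an algorithm of exponent $n$. It does not defer when $\bar\delta/\|d\|_\infty\le(25\,mn\,C(d))^{-n}$.*

*(b) Let $\epsilon>0$ and $m=2$. Unless P = NP, no algorithm for the stability problem has an exponent satisfying $E\le n/2-n^\epsilon$ for all large $n$.*

So, unless P = NP, there is no fully efficient algorithm for (1.2). The weaker requirement suggested in Renegar's note can be met, as we check in Section 3.1.

The theorem leaves a factor of about two between the bounds. Its lower bound says nothing about a single matrix.

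**1.4** For fixed $k$, the *$k$-step problem* has the same data and asks whether $\rho_k(A)<|r|$. With exact data one only has to evaluate a polynomial of degree $2k$. Here both $m$ and $n$ vary with the instance.

**Theorem 1.2.** *Fix $k\ge2$.*

*(a) The $k$-step problem has a fully efficient algorithm of exponent $k/2$. It does not defer when*
$$\frac{\bar\delta}{\|d\|_\infty}\le\frac1{2mn^2\,(10\,mn\,C(d))^{k/2}}.\tag{1.3}$$

*(b) Unless P = NP, no algorithm for it has a constant exponent less than $k/2$.*

Hence, if P ≠ NP, each of $1,\frac32,2,\frac52,\dots$ is the optimal exponent of a problem that is easy for exact data.

**1.5** The main work is Theorem 1.1(b). We place a long nilpotent Jordan block beside a small system scaled by a tiny number $\tau$. Two couplings of size about $\tau^{n/2}$, one into the block and one out of it, suffice to remove any one chosen direction from the small system. Deciding whether some direction will stabilize that system is NP-hard.

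The difficulty is to show that perturbations almost as large as $\tau$ achieve essentially nothing more. The reason is that, at each frequency, the large part of the block's resolvent has rank one.

Earlier work in Renegar's model constructs algorithms. Vera [20] treats other forms of linear constraints, and Filipowski [9, 10] exploits known feasibility and sparsity. We know of no published example in which the best exponent is shown to be finite but unbounded. The barriers of Bastounis, Hansen and Vlačić [3] for inexact input do not measure precision against (1.1).

Many perturbation problems for matrices are NP-hard. Examples are robust nonsingularity and stability [17, 18], finding a stable matrix in a polytope [11, 21], and stabilization by bounded output feedback [5]; see [1] for recent work on output feedback. Hardness at a prescribed perturbation size does not by itself bound $E$. For that one needs a gap between the *logarithms* of two distances to instances with the other answer.

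Theorem 1.1(a) rests on a Hölder estimate of a known kind. For one matrix it follows from Elsner's theorem [7]. For the joint spectral radius, see Epperlein and Wirth [8] and the uniform estimate with exponent $1/n$ in Colbrook and Stepaniants [6]. We include a proof of the version we need. Other borrowed tools are credited where they are used.

## 2. Relations Between Growth Rates and Norms

An unmarked norm is the Euclidean norm of a vector or the spectral norm of a matrix. For tuples put
$$\|A\|:=\Big\|\sum_iA_i^TA_i\Big\|^{1/2},\qquad\|A\|_F:=\Big(\sum_i\|A_i\|_F^2\Big)^{1/2}.$$
With $\nu:=mn$ we have
$$\rho(A)\le\|A\|\le\|A\|_F\le\nu\|A\|_\infty .$$
We write $DAD^{-1}$ for the tuple $(DA_iD^{-1})_i$. It has the same value of $\rho$ as $A$.

The first lemma is standard; compare [4].

**Lemma 2.1.** *For $t>0$ the following are equivalent:*

1. $\rho(A)<t$;
2. $\sum_wt^{-2|w|}\|A_w\|_F^2<\infty$;
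3. $\sum_iA_i^TXA_i\prec t^2X$ *for some* $X\succ0$;
4. $\|DAD^{-1}\|<t$ *for some* $D\succ0$.

*For rational $A$ and $t$ they can be tested in polynomial time.*

*Proof.* The root test gives (1)⇒(2). Under (2), the matrix $X=\sum_wt^{-2|w|}A_w^TA_w\succ0$ solves
$$X=I+t^{-2}\sum_iA_i^TXA_i,\tag{2.1}$$
which gives (3). Iterating (2.1) shows that it is the only solution. Taking $D=X^{1/2}$ gives (3)⇒(4), and (4)⇒(1) holds because $\rho\le\|\cdot\|$. The test is whether the linear system (2.1) has a unique solution and that solution is positive definite. □

**Proposition 2.2.** *For all tuples $A,A'$ and all $L\ge1$,*
$$\rho(A')\le\rho(A)+\frac{2\|A\|_F}L+L^{n-1}\|A'-A\|_F .$$

*Proof.* Take any $D\succ0$. After an orthogonal change of basis, $D$ is diagonal with entries $d_1\le\dots\le d_n$. Cut the indices into consecutive blocks at each $i$ with $d_{i+1}/d_i>L$. Obtain $\tilde D$ from $D$ by lowering each of these ratios to $L$ and keeping the other consecutive ratios. The condition number of $\tilde D$ is at most $L^{n-1}$.

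Write $A=A^-+A^+$, where $A^-$ is block lower triangular and $A^+$ is strictly block upper triangular. Conjugation by $D$ or by $\tilde D$ multiplies each entry of $A^+$ by at most $1/L$. Both conjugates of $A^+$ therefore have norm at most $\|A\|_F/L$.

Pass from $DA^-D^{-1}$ to $\tilde DA^-\tilde D^{-1}$ one cut at a time. Each step multiplies the off-diagonal block of a $2\times2$ block triangular tuple $T$ by a number in $(0,1)$. The result is a convex combination of $T$ and its conjugate by $\mathrm{diag}(I,-I)$, so the norm does not increase. Consequently
$$\rho(A')\le\|\tilde DA'\tilde D^{-1}\|\le\|DAD^{-1}\|+\frac{2\|A\|_F}L+L^{n-1}\|A'-A\|_F .$$
Take the infimum over $D$ and use Lemma 2.1. □

Both lower bounds use the following immediate consequence of the definitions.

**Lemma 2.3.** *Run an algorithm of exponent at most $E$, where $E\ge0$, on input $(d,\bar\delta)$ with $\|d\|_\infty=1$.*

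1. *If a Yes-instance lies at distance less than $\bar\delta$ from $d$, the reply is not "No".*
2. *If no Yes-instance lies within distance $\sigma$ of $d$, and $\bar\delta\le2^{-\phi(m,n)}\sigma^E$, the reply is "No".* □

## 3. The Easy Direction

**3.1** The algorithm for the stability problem is as follows.

Input: $\bar d=(\bar A,\bar r),\ \bar\delta$.

(1) Let $b:=\|\bar d\|_\infty+\bar\delta$ and $\eta_0:=4\nu\, b^{1-1/n}\bar\delta^{1/n}$. Compute a rational $\eta\in[\eta_0,2\eta_0]$.

(2) If $\rho(\bar A)<|\bar r|-\eta$, reply "Yes".

(3) If $\rho(\bar A)\ge|\bar r|+\eta$, reply "No".

(4) If neither holds, reply "Deferred".

*Proof of Theorem 1.1(a).* Lemma 2.1 gives polynomial running time. Put $f(d):=\rho(A)-|r|$. Apply Proposition 2.2 in both directions with $L=(b/\bar\delta)^{1/n}$. It shows that $|f(d')-f(\bar d)|\le\eta_0$ whenever $\|d'-\bar d\|_\infty<\bar\delta$. This proves correctness.

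Suppose the algorithm defers. Then $|f(d)|\le3\eta_0$. Changing $r$ alone shows that $s(d)\le|f(d)|$. If $\bar\delta\le\|d\|_\infty/2$, then $b\le2\|d\|_\infty$, and hence
$$1/C(d)\le24\nu\,(\bar\delta/\|d\|_\infty)^{1/n}.$$
This is impossible at the accuracy stated in the theorem. □

*Remark.* Formula (1.3) of [19] asks for a decision when $\bar\delta/\|d\|_\infty\le1/(p_1C(d)^{p_2})$, with $p_1,p_2$ polynomials in the dimensions. The algorithm meets this requirement, with $p_2$ larger than $n$, because $C(d)^\nu\ge2$ for every $d\ne0$.

To verify this, let $\|d\|_\infty=1$. Dividing $A$ by $\nu+1$ and raising $|r|$ by slightly more than $\nu/(\nu+1)$ gives a stable instance. Halving $r$ and adding $\pm I/2$ to $A_1$, so that $|\operatorname{tr}A_1|\ge n/2$, gives an unstable one. Hence $C(d)\ge1+1/\nu$.

**3.2** For the $k$-step problem we linearize. Let $F(A)$ be the vector of all entries of all products of length $k$, so that $\|F(A)\|=\rho_k(A)^k$. Let $F'$ be its derivative.

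Input: $\bar d=(\bar A,\bar r),\ \bar\delta$.

(1) If $\bar d=0$, defer. Otherwise rescale the input so that $\|\bar d\|_\infty=1$. Let $h:=mn^2\bar\delta$ and $\eta:=(2\nu)^kh^2$. If $h>1$, defer.

(2) Let $g(\Delta):=\|F(\bar A)+F'(\bar A)\Delta\|$. Let $g^-$ be its minimum over $\|\Delta\|_\infty\le\bar\delta$. Let $g^+$ be its maximum over the $2mn^2$ tuples having one entry $\pm h$ and all others zero.

(3) If $|\bar r|>\bar\delta$ and $g^++\eta<(|\bar r|-\bar\delta)^k$, reply "Yes".

(4) If $g^--\eta\ge(|\bar r|+\bar\delta)^k$, reply "No".

(5) If neither holds, reply "Deferred".

*Proof of Theorem 1.2(a).* Rational convex quadratic programs can be solved exactly in polynomial time [13]. So $(g^\pm)^2$ can be computed, and the comparisons made, in polynomial time.

For $\|\Delta\|_\infty\le h\le1$, expanding the products gives
$$|\rho_k(\bar A+\Delta)^k-g(\Delta)|\le\sum_{j=2}^k\binom kj\|\bar A\|_F^{k-j}\|\Delta\|_F^j\le\eta.\tag{3.1}$$
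The cube $\|\Delta\|_\infty\le\bar\delta$ lies in the convex hull of the tuples defining $g^+$. By convexity, $g^-\le g\le g^+$ on that cube. Correctness follows.

Suppose step (5) defers, and let $t:=\bar\delta+(2\eta)^{1/k}$. By (3.1), there are $\Delta,\Delta'$ of $\ell_\infty$-norm at most $h$ with
$$\rho_k(\bar A+\Delta)\ge|\bar r|-t,\qquad\rho_k(\bar A+\Delta')<|\bar r|+t.$$
Changing $\bar r$ by at most $t$ then produces instances with both answers. Therefore
$$s(d)\le\bar\delta+h+(2\eta)^{1/k}\le5\nu h^{2/k}.\tag{3.2}$$

Now assume (1.3). Then $\bar d\ne0$, and after rescaling $\frac12<\|d\|_\infty<2$ and $h\le(10\nu C(d))^{-k/2}\le1$. So step (1) does not defer. Neither does step (5), since (3.2) would give $s(d)\le1/(2C(d))<s(d)$. □

## 4. The Lower Bound for Stability

**4.1** Let $e$ be the vector of ones and let $\Sigma:=\{p\in\mathbb R^N: p\ge0,\ e^Tp=1\}$. We write $\mathrm{Diag}(x)$ for the diagonal matrix with diagonal $x$, and $\mathrm{diag}(W)$ for the diagonal of $W$. For a positive $N\times N$ matrix $M$ and $p\in\Sigma$, let
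$$\lambda_M(p):=\text{the spectral radius of }M\,\mathrm{Diag}(e-p).$$

We reduce from the NP-complete problem of deciding whether a graph on $N\ge3$ vertices has an independent set with more than $\alpha$ vertices, where $1\le\alpha<N$. Call the graph *good* if it has one and *bad* otherwise. Put $\gamma:=1/(32N^8)$.

**Lemma 4.1.** *One can compute in polynomial time rational numbers whose squares $m_{ij}$ lie in $[1/N,2/N]$, such that $M=(m_{ij})$ has the following properties.*

1. *If the graph is good, then $\lambda_M(p)\le1-\gamma$ for some $p\in\Sigma$.*
2. *If the graph is bad, then $\lambda_M(p)\ge1+\gamma$ for all $p\in\Sigma$.*

Let $\ell:=N^2$, and list the rational matrices $\sqrt{m_{ij}}\,e_je_i^T$ as $L_1,\dots,L_\ell$. For Hermitian $W$, define
$$\Lambda(W):=\sum_{j=1}^\ell L_j^TWL_j=\mathrm{Diag}(M\,\mathrm{diag}(W)).\tag{4.1}$$

Let $K\ge3$ be odd. With $h:=\gamma/K$, put $a:=(1-h^2)/(1+h^2)$ and $c:=2h/(1+h^2)$. Then
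$$a^2+c^2=1,\qquad1-a^{2K}\le Kc^2\le\gamma/8.\tag{4.2}$$

Let $n:=K+N^3+N$, and split the coordinates as
$$\mathbb R^n=V_0\oplus V_1\oplus\dots\oplus V_\ell\oplus\mathbb R^K,\qquad V_j=\mathbb R^N.$$
Let $U_j$ be the $n\times N$ inclusion matrix of $V_j$. We call the last summand the *chain*. Let $f_1,\dots,f_K$ be its coordinate vectors and $\Pi$ the orthogonal projection onto it. Define
$$J:=\sum_{i=1}^{K-1}f_{i+1}f_i^T,\qquad Z_0:=U_1(aU_1+cU_0)^T,$$
$$B_0:=\sum_{j=1}^{\ell-1}U_{j+1}U_j^T+\sum_{j=1}^\ell U_0L_jU_j^T.$$
Thus $Z_0$ moves a vector from $V_0$ to $V_1$, where it decays slowly, and $B_0$ returns it to $V_0$ after a delay. Directly from the definitions,
$$Z_0^2=aZ_0,\qquad B_0^{\ell+1}=0,\qquad U_1^TB_0=0,\qquad\Pi B_0=B_0\Pi=0,\tag{4.3}$$
$$U_0^TB_0^jU_1=L_j\qquad(1\le j\le\ell).\tag{4.4}$$

For $0<\tau<1$, our instance is
$$d_\tau:=(J+\tau Z_0,\ \tau B_0,\ \tau).$$
It has $m=2$ and $\|d_\tau\|_\infty=1$.

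**Proposition 4.2.** *If the graph is good, some stable instance lies at distance less than $2\tau^{(K+1)/2}$ from $d_\tau$.*

**Proposition 4.3.** *There is a fixed polynomial $\pi$ with positive integer coefficients such that the following holds for $\theta:=2^{-\pi(n)}$. If the graph is bad and $\tau\le\theta$, no instance within distance $\theta\tau$ of $d_\tau$ is stable.*

We deduce the theorem first, and prove these three statements afterwards.

*Proof of Theorem 1.1(b).* Suppose such an algorithm exists. We may take its polynomial $\phi$ to have positive integer coefficients. Fix an integer $b\ge3/\epsilon$ and let $K:=2N^b+1$. Then $n^\epsilon\ge N^3$, so for large $N$,
$$E\le\frac{K+N^3+N}2-N^3\le\frac K2.$$
Let
$$\tau:=2^{-2\phi(2,n)-2}\,\theta^K,\qquad\bar\delta:=2\tau^{(K+1)/2}=2^{-\phi(2,n)}(\theta\tau)^{K/2}.$$
The input $(d_\tau,\bar\delta)$ is rational and can be written down in time polynomial in $N$. By Lemma 2.3 and the two propositions, the algorithm replies "No" exactly when the graph is bad. Hence P = NP. □

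**4.2** *Proof of Lemma 4.1.* We use the Motzkin–Straus theorem [16]; see [11, 21] for related reductions to spectral problems. If $\Gamma$ is the adjacency matrix of the graph, the theorem says that $\min_{p\in\Sigma}p^T(I+\Gamma)p$ is the reciprocal of the independence number.

Let $t$ be the midpoint of $1/\alpha$ and $1/(\alpha+1)$, and put
$$T:=\frac{ee^T}{N-1}-I,\qquad\Psi:=T(I+\Gamma-t\,ee^T)T.$$
Since $\|T\|=1$, we have $\|\Psi\|\le N$. For $p\in\Sigma$ and $x:=e-p$ we have $Tx=p$, so
$$x^T\Psi x=p^T(I+\Gamma)p-t.$$
The minimum of this over $\Sigma$ is at most $-1/(2N^2)$ for a good graph, and at least $1/(2N^2)$ for a bad one.

Let $\eta:=1/(4N^5)$ and $M_0:=ee^T/(N-1)+\eta\Psi$. Its entries lie in $[1/N,\,1.6/N]$. With $D:=\mathrm{Diag}(x)^{1/2}$, the number $\lambda_{M_0}(p)$ is the largest eigenvalue of
$$DM_0D=ww^T+\eta D\Psi D,\qquad w:=De/\sqrt{N-1}.$$
Here $\|w\|=1$ and $\|D\Psi D\|\le N$. If a unit vector $y$ makes angle $\psi$ with $w$, then $yy^T-ww^T$ has trace norm $2|\sin\psi|$. Therefore
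$$y^TDM_0Dy\le w^TDM_0Dw-\sin^2\psi+2\eta N|\sin\psi|.$$
It follows that
$$0\le\lambda_{M_0}(p)-1-\eta\,\frac{x^T\Psi x}{N-1}\le\eta^2N^2.$$
As $\eta/(2N^3)-\eta^2N^2=2\gamma$, the matrix $M_0$ has both required properties with $2\gamma$ in place of $\gamma$.

Finally, round the square roots of its entries upward to rationals, so that $M_0\le M\le(1+\gamma)M_0$ entrywise. The spectral radius of a nonnegative matrix is monotone in its entries, and the lemma follows. □

**4.3** *Proof of Proposition 4.2.* Take $p\in\Sigma$ with $\lambda:=\lambda_M(p)\le1-\gamma$. Let $q\ge0$ be a Perron vector:
$$M\,\mathrm{Diag}(e-p)\,q=\lambda q.$$
We have $\lambda>0$, since the matrix has positive trace. The entries of $M$ are within a factor of two of one another, so the same is true of $q$. Scale it so that $1\le q_i\le2$. Put
$$Q:=\mathrm{Diag}(q),\qquad u_i:=\sqrt{p_i/q_i},\qquad v:=Qu,\qquad P:=I-uv^T.$$
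Since $u^TQu=1$, we have $P^TQP=Q-vv^T$.

Let $\omega:=\tau^{(K+1)/2}$. To the first matrix of $d_\tau$ add
$$\omega\,\big(f_1v^TU_0^T-ca^KU_1uf_K^T\big).$$
No entry changes by more than $\sqrt2\,\omega$. Call the new matrix $\tau Z$. By Lemma 2.1, it suffices to show that the squared Frobenius norms of all words in $Z$ and $B_0$ have a finite sum.

Following a vector along the chain gives
$$Z^jU_0=\begin{cases}ca^{j-1}U_1+\omega\tau^{-j}f_jv^T,&1\le j\le K,\\ ca^{j-1}U_1P,&j>K.\end{cases}$$
The second line uses $\omega^2=\tau^{K+1}$. Let $P_j:=I$ for $j\le K$ and $P_j:=P$ for $j>K$. By (4.3) and (4.4),
$$R_{ij}:=U_0^TB_0^iZ^jU_0=ca^{j-1}L_iP_j\qquad(1\le i\le\ell,\ j\ge1).$$

The range of $B_0$ lies in $V_0\oplus V_2\oplus\dots\oplus V_\ell$, and $Z$ vanishes on $V_2,\dots,V_\ell$. Hence $ZB_0=ZU_0U_0^TB_0$. Make this substitution at every occurrence of $ZB_0$. A word with nonzero product then either has the form $B_0^iZ^j$, or equals
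$$(B_0^iZ^jU_0)\,R_{i_tj_t}\cdots R_{i_1j_1}\,(U_0^TB_0^{i'}Z^{j'})$$
for some $t\ge0$. Different words give different lists of exponents.

The sum $\sum_{i,j\ge0}\|B_0^iZ^j\|_F^2$ is finite. Indeed, $B_0$ is nilpotent, and $Z^{K+1}$ has range in $V_1$, where $Z$ acts as the scalar $a<1$. It remains to sum over the products of the $R_{ij}$.

Let
$$W:=(1-a^{2K})Q+a^{2K}P^TQP\succ0.$$
Its diagonal entries are $(1-a^{2K}p_i)q_i$. By (4.2) and the bound $M\,\mathrm{Diag}(p)q\le2q$,
$$M\,\mathrm{diag}(W)=\lambda q+(1-a^{2K})\,M\,\mathrm{Diag}(p)q\le(1-\gamma/2)\,q.$$
Thus $\Lambda(W)\preceq(1-\gamma/2)Q$, and
$$\sum_{i,j}R_{ij}^TWR_{ij}=(1-a^{2K})\Lambda(W)+a^{2K}P^T\Lambda(W)P\preceq(1-\gamma/2)W.$$
Iterating this inequality shows that the total squared norm of the products of $t$ factors $R_{ij}$ decays geometrically in $t$. □

**4.4** *Proof of Proposition 4.3.* In this subsection $O^*(x)$ denotes a scalar or matrix of norm at most $2^{\pi'(n)}x$, where $\pi'$ is a fixed polynomial that may differ between occurrences. It does not depend on the graph, on $\theta$ or $\tau$, or on the perturbation. For example, $1/\gamma$, $1/(1-a)$ and $(1+\|B_0\|)^\ell$ are $O^*(1)$. We shall need finitely many quantities $O^*(\theta)$ to be small, and we choose $\pi$ large enough for all of them.

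Suppose that $d'=(A_1',A_2',r')$ is stable and $\|d'-d_\tau\|_\infty\le\theta\tau$. Then $0<r'\le2\theta$. The matrices $Z:=A_1'/r'$ and $B:=A_2'/r'$ satisfy
$$Z=J/r'+Z_0+O^*(\theta),\qquad B=B_0+O^*(\theta).\tag{4.5}$$
We shall find $p\in\Sigma$ with $\lambda_M(p)<1+\gamma$, so that the graph cannot be bad.

*Step 1: Stability in terms of frequencies.* Choose $X\succ0$ with $Z^TXZ+B^TXB\prec X$. The spectral radius of $Z$ is then less than 1. For $\zeta$ on the unit circle, let
$$H(\zeta):=(I-\zeta Z)^{-1}-I=\sum_{j\ge1}\zeta^jZ^j.$$
Integrals are over the circle, with uniform probability measure unless another is shown.

Put $Y:=Z^TXZ$ and $Q_*:=X-Y\succ0$. Telescoping and Parseval's identity give
$$Y=\sum_{j\ge1}(Z^j)^TQ_*Z^j=\int H^*Q_*H.$$
Also $Q_*\succ B^TYB+B^TQ_*B$. Iterating this last inequality yields
$$Q_*\succ\sum_{j=1}^\ell(B^j)^T\Big(\int H^*Q_*H\Big)B^j.\tag{4.6}$$

*Step 2: The chain contributes rank one.* We use the familiar fact that a nilpotent Jordan block differs from a cyclic permutation by rank one. Let
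$$\hat J:=J+f_1f_K^T,\qquad\hat Z:=Z+f_1f_K^T/r'.$$
The matrix $I-\zeta(\hat J/r'+Z_0)$ is block diagonal with respect to the chain and its complement. On the chain $\hat J$ is orthogonal, so the inverse there has norm at most $r'/(1-r')=O^*(\theta)$. On the complement the inverse is $I+\frac\zeta{1-a\zeta}Z_0$, by (4.3).

The whole inverse is therefore $O^*(1)$. By (4.5) and a Neumann series, $I-\zeta\hat Z$ is invertible, and uniformly in $\zeta$,
$$\hat H(\zeta):=(I-\zeta\hat Z)^{-1}-I=\frac\zeta{1-a\zeta}Z_0-\Pi+O^*(\theta).$$
Using (4.3) again, we obtain
$$\hat H(\zeta)B^j=\frac{c\,\zeta}{1-a\zeta}\,U_1U_0^TB_0^j+O^*(\theta)\qquad(1\le j\le\ell).\tag{4.7}$$

We have no useful bound on the size of
$$H-\hat H=\zeta(I-\zeta\hat Z)^{-1}(Z-\hat Z)(I-\zeta Z)^{-1}.$$
However, its range lies in the span of the single vector $y(\zeta):=(I-\zeta\hat Z)^{-1}f_1$, which is nonzero and continuous in $\zeta$.

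For Hermitian $Q\succ0$, we discard that direction by forming the shorted operator [2]:
$$S(Q,\zeta):=Q-\frac{Qyy^*Q}{y^*Qy},\qquad x^*S(Q,\zeta)x=\min_{t\in\mathbb C}\,(x+ty)^*Q(x+ty).$$
These formulas show that $S$ is continuous, and that it is order preserving and positively homogeneous in $Q$. They also give
$$0\preceq S(Q,\zeta)\preceq Q,\qquad\hat H^*S(Q,\zeta)\hat H\preceq H^*QH.\tag{4.8}$$

On positive definite Hermitian matrices, define
$$\mathcal G(Q):=\sum_{j=1}^\ell(B^j)^T\Big(\int\hat H^*S(Q,\zeta)\hat H\Big)B^j+\kappa\,(\operatorname{tr}Q)\,I.$$
By (4.6) and (4.8), we can fix $\kappa\in(0,\theta]$ so small that
$$\mathcal G(Q_*)\preceq Q_*.\tag{4.9}$$
The map $\mathcal G$ is also continuous, order preserving and positively homogeneous.

*Step 3: Approximating $\mathcal G$.* Write $Q_1:=U_1^TQU_1$. Let $\mu$ be the measure on the circle with density $c^2/|1-a\zeta|^2$. It is a probability measure because $c^2=1-a^2$. Put
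$$W(Q):=\int U_1^TS(Q,\zeta)U_1\,d\mu.$$
With $g(\zeta):=U_1^TQy/\sqrt{y^*Qy}$, we have
$$W(Q)=Q_1-\int gg^*\,d\mu,\qquad g(\zeta)g(\zeta)^*\preceq Q_1.\tag{4.10}$$
Substituting (4.7) into the definition of $\mathcal G$ gives
$$\mathcal G(Q)=\sum_{j=1}^\ell(U_0^TB_0^j)^T\,W(Q)\,(U_0^TB_0^j)+O^*(\theta\operatorname{tr}Q).\tag{4.11}$$
In particular, by (4.4),
$$\mathcal G(Q)_1=\Lambda(W(Q))+O^*(\theta\operatorname{tr}Q).\tag{4.12}$$

*Step 4: An eigenvector of $\mathcal G$.* We apply Brouwer's theorem, as is usual in nonlinear Perron–Frobenius theory [14]. Let
$$\beta:=4n+4\sum_{j=1}^\ell\|B_0^j\|_F^2=O^*(1).$$
Let $\mathcal K$ be the set of Hermitian $Q$ such that
$$Q\succeq\tfrac\kappa3I,\qquad\operatorname{tr}Q\le\beta,\qquad\operatorname{tr}Q_1=1,\qquad Q_1\preceq\tfrac23I.$$
This set is compact and convex, and it contains $I/N$.

Let $Q\in\mathcal K$ and $W=W(Q)$. By (4.10), $W\succeq0$ and $\frac13\le\operatorname{tr}W\le1$. The diagonal entries of $\Lambda(W)$ lie between $\operatorname{tr}W/N$ and $2\operatorname{tr}W/N$. So its trace lies in $[\frac13,2]$ and, as $N\ge3$, no entry exceeds half the trace. For small $\theta$, (4.11) and (4.12) now give
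$$\tfrac14\le\operatorname{tr}\mathcal G(Q)_1\le3,\qquad\mathcal G(Q)_1\preceq\tfrac23\big(\operatorname{tr}\mathcal G(Q)_1\big)I,\qquad\operatorname{tr}\mathcal G(Q)\le\beta/4.$$
Moreover $\mathcal G(Q)\succeq\kappa I$. Hence $Q\mapsto\mathcal G(Q)/\operatorname{tr}\mathcal G(Q)_1$ maps $\mathcal K$ continuously into itself. There are thus $Q\in\mathcal K$ and $\xi>0$ with
$$\mathcal G(Q)=\xi Q.$$

Let $t>0$ be least such that $Q\preceq tQ_*$. By (4.9),
$$\xi Q=\mathcal G(Q)\preceq t\,\mathcal G(Q_*)\preceq tQ_*.$$
Minimality of $t$ forces $\xi\le1$.

*Step 5: Extracting $p$.* For this $Q$, put $w:=\mathrm{diag}(W(Q))$ and $q:=Mw$. The entries of $q$ are at least $1/(3N)$ and within a factor of two of one another. In particular $Mq\le4q$. By (4.12), for some positive $\varepsilon=O^*(\theta)$,
$$(1-\varepsilon)\,\mathrm{Diag}(q)\preceq\xi Q_1\preceq(1+\varepsilon)\,\mathrm{Diag}(q).\tag{4.13}$$

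Since $gg^*\preceq Q_1$, the upper bound implies $\xi\sum_i|g_i(\zeta)|^2/q_i\le1+\varepsilon$ for every $\zeta$. So there is $p\in\Sigma$ with
$$\xi\int|g_i|^2\,d\mu\le(1+\varepsilon)\,p_iq_i\qquad(1\le i\le N).$$
Combining this with (4.10) and the lower bound in (4.13), we get
$$\xi w_i\ge(1-\varepsilon)q_i-(1+\varepsilon)p_iq_i\ge(1-p_i)q_i-2\varepsilon q_i.$$
Multiplying by the positive matrix $M$ gives
$$M\,\mathrm{Diag}(e-p)\,q\le\xi q+2\varepsilon Mq\le(1+8\varepsilon)\,q.$$
Because $q>0$, it follows that $\lambda_M(p)\le1+8\varepsilon$. For small $\theta$ this is less than $1+\gamma$. By Lemma 4.1, the graph is not bad. □

## 5. The Lower Bound for Finitely Many Steps

It remains to prove Theorem 1.2(b). For $k=2$ no complexity hypothesis is needed. Take $m=n=1$, $\bar d=d=(1,1+2t)$ and $\bar\delta=2t$. Then $s(d)=t$, so every algorithm must defer. For small $t$ this contradicts (1.1) with any $E<1$.

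Assume now that $k\ge3$. Given a family of three-element subsets of $\{1,\dots,N\}$, it is NP-complete to decide whether the points can be colored with two colors so that no triple is monochromatic [15]. We encode this by bilinear equations, whose general hardness is known [12].

Let $u^TG_1y,\dots,u^TG_\ell y$ be the following forms on $\mathbb R^N\times\mathbb R^N$:

- $u_iy_j-u_jy_i$ and $u_iy_i-u_jy_j$, for all $i<j$;
- $u_ay_a+u_ay_b+u_by_c+u_cy_a$, for each triple $a<b<c$ of the family.

**Lemma 5.1.** *If the family is colorable, there is $\sigma\in\{\pm1\}^N$ with $\sigma_1=1$ and $\sigma^TG_i\sigma=0$ for all $i$. If it is not, then for all $u,y$,*
$$\max_i|u^TG_iy|\ge\tfrac13\|u\|_\infty\|y\|_\infty.$$

*Proof.* For the first claim, let $\sigma$ be a coloring. For the second, suppose that $\|u\|_\infty=\|y\|_\infty=1$ and all the forms have absolute value less than $\frac13$.

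Choose $i,j$ with $|u_i|=|y_j|=1$. Then $|u_jy_i|>\frac23$, so $|u_iy_i|>\frac23$. Replacing $u$ by $-u$ if necessary, we get $u_ay_a>\frac13$ for every $a$. Color $a$ by the common sign of $u_a$ and $y_a$. The form of a monochromatic triple would exceed $\frac13$, so the coloring is proper. □

Let $0<t<1$ and $T:=\mathrm{Diag}(t,1,\dots,1)$. Split $\mathbb R^n=V_0\oplus\dots\oplus V_k$, where $V_0=V_k=\mathbb R$ and the other summands are $\mathbb R^N$. A *step $j$ matrix* maps $V_{j-1}$ into $V_j$ and vanishes on the other summands.

Let $j_0:=\lfloor k/2\rfloor+1$, and let $\chi\in\{0,1\}$ be the remainder of $k$ modulo 2. The tuple $A$ consists of the following matrices:

- for step 1, the column $t^2e_1$;
- for step $k$, the row $t^2e_1^T$;
- for step $j_0$, the $\ell$ matrices $T^{2-\chi}G_iT^\chi$;
- for every other step, the matrix $T^2$.

Let $d:=(A,0)$. Then $\|d\|_\infty=1$.

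**Proposition 5.2.** *If the family is colorable, a Yes-instance lies within distance $t^k$ of $d$. If it is not, no Yes-instance lies within distance $t^2/(12n^2)$ of $d$.*

*Proof.* Suppose the family is colorable. In steps 1 and $k$, replace $t^2e_1$ by
$$z:=t^2e_1+t^k(\sigma-e_1).$$
Note that $T^{k-2}z=t^k\sigma$. A product of length $k$ vanishes unless it applies steps $1,\dots,k$ in order. In that case its only possibly nonzero entry is
$$z^TT^{k-2}G_iT^{k-2}z=t^{2k}\sigma^TG_i\sigma=0.$$
So $\rho_k=0$, and taking $r=t^k$ gives a Yes-instance.

Suppose the family is not colorable, and let $(A',r')$ be within distance $t^2/(12n^2)$ of $d$. Say that a vector *peaks in* $V_j$ if it has an entry of largest absolute value there.

Let $x$ peak in $V_{j-1}$, where $j<j_0$. The unperturbed step $j$ matrix sends $x$ to a vector in $V_j$ of $\ell_\infty$-norm at least $t^2\|x\|_\infty$. The perturbation changes each entry of the image by at most $t^2\|x\|_\infty/12$. The perturbed image therefore peaks in $V_j$ and has $\ell_\infty$-norm at least $t^2\|x\|_\infty/2$.

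Apply the perturbed steps $1,\dots,j_0-1$ to the unit vector of $V_0$, obtaining $y$. In the same way, apply the transposes of the perturbed steps $k,\dots,j_0+1$ to the unit vector of $V_k$, obtaining $u$. Then $y$ peaks in $V_{j_0-1}$, $u$ peaks in $V_{j_0}$, and
$$\|u\|_\infty\|y\|_\infty\ge(t^2/2)^{k-1}.$$

By Lemma 5.1, some step $j_0$ matrix $A_i$ satisfies $|u^TA_iy|\ge\frac13t^2\|u\|_\infty\|y\|_\infty$. Hence
$$|u^TA_i'y|\ge\big(\tfrac13-\tfrac1{12}\big)t^2\|u\|_\infty\|y\|_\infty\ge(t^2/4)^k.$$
The number $u^TA_i'y$ is an entry of a product of $k$ matrices from $A'$. Therefore $\rho_k(A')\ge t^2/4>|r'|$. □

*Proof of Theorem 1.2(b) for $k\ge3$.* Suppose an algorithm has constant exponent $E$ with $0\le E<k/2$. Since $k-2E>0$, we can choose $t$ to be a power of $\frac12$, of polynomial bit-length, such that
$$2t^k\le2^{-\phi(m,n)}\Big(\frac{t^2}{12n^2}\Big)^E.$$
Run the algorithm on $(d,2t^k)$. By Lemma 2.3 and Proposition 5.2, it replies "No" exactly when the family is not colorable. Hence P = NP. □
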